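# Optimal Sequential Conditional Independence Testing with a Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-X tests of conditional independence often see the law of $X$ given $Z$ only through a sampler. Reyero-Lobo et al. (2026) compared two loss-based e-values to second order in a small signal and found that neither dominates. We determine the largest e-power that *any* procedure can reach with $B$ sampler calls per observation on average, for every alternative and every $B>0$. The upper bound covers arbitrary adaptive queries, and a single e-process attains it without knowing the alternative. With the same number of resamples, the underlying e-value strictly beats the coin-betting, exponential and optimal exchangeability e-values. The gain can be an unbounded factor as the signal vanishes. We also sharpen their type-I error bound for estimated samplers. For Bregman losses with uniform or $L_4$ error rates $a_n,b_n$, the inflation is governed by $\sum a_n^2b_n^2$ instead of $\sum a_nb_n$, and this summability condition cannot be weakened.

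## 1 Introduction

Deciding whether a mutation affects drug resistance, once the other mutations are accounted for, is a problem of *conditional independence testing*. Given an input $X\in\mathbb R$, an output $Y\in\mathbb R$ and further inputs $Z\in\mathbb R^d$, the null is $X\perp\!\!\!\perp Y\mid Z$. For continuous $Z$, no valid test has power without additional assumptions (Shah and Peters, 2020).

The *model-X* assumption (Candès et al., 2018) makes the law of $X$ given $Z$ available. In applications this law is often a generative model that produces dummy inputs, each at a cost. A test then asks whether a machine learning model does better with the real input than with the dummies. *E-values* turn this comparison into evidence that can be monitored as data arrive.

Reyero-Lobo et al. (2026) study these tests under both the alternative and the null, and we strengthen both analyses. Our main result, Theorem 3.2, replaces their small-signal comparison of two families by the exact optimum over all procedures, at every signal strength. Theorem 4.2 gives a type-I error bound that remains informative at an infinite horizon for all polynomial learning rates faster than $n^{-1/4}$. Proofs are in Appendix B.

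## 2 Problem statement

Observations are i.i.d., and we write $W=(Y,Z)$ and $w=(y,z)$. For a kernel $K=(K_z)$, the model-X null is
$$\mathcal P_K=\{P:\ X\perp\!\!\!\perp Y\mid Z,\ P_{X\mid Z}=K\}.$$
An e-value is a nonnegative statistic $E$ with null mean at most one. Its e-power against an alternative $Q$ is $\mathbb E_Q\log E$. Under $Q$, we fix versions $K_z$ and $Q_w$ of the laws of $X$ given $Z=z$ and given $W=w$. If $K$ can be integrated exactly, the growth-rate optimal (GRO) e-value of Grünwald et al. (2024) has e-power
$$I=I(X;Y\mid Z)=\mathbb E\,\mathrm{KL}(Q_W\|K_Z).$$

Shaer et al. (2023) instead draw a dummy $\tilde X\sim K_Z$ and compare the losses $T=l(m(X,Z),Y)$ and $\tilde T=l(m(\tilde X,Z),Y)$ of a predictor $m$. Put
$$\Delta=\mathbb E\tilde T-\mathbb ET,\qquad \sigma_0^2=\mathbb V(\tilde T),\qquad\sigma_1^2=\mathbb V(T).$$
Reyero-Lobo et al. (2026) consider the exponential e-value $e^{-\eta T}/\mathbb E[e^{-\eta\tilde T}\mid W]$ and the coin-betting e-value $1+\lambda(\tilde T-T)$. For bounded losses and small $\Delta$, their Theorem 3.3 gives the respective optimal e-powers as
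$$\frac{\Delta^2}{2\sigma_0^2}+O(\Delta^3),\qquad \frac{\Delta^2}{2(\sigma_1^2+\Delta^2)}+O(\Delta^3).\tag{1}$$

Their proof integrates out the dummy and centres the losses at $\mathbb E[\tilde T\mid W]$. In practice one averages over $B$ dummies, including $T$ in the exponential normalizer. Both statistics are then e-values for the larger null that $(T,\tilde T_1,\dots,\tilde T_B)$ is exchangeable given $W$. The GRO for that null is the strongest finite-$B$ e-value in their hierarchy (their Theorem 3.5 and Appendix B). Recent work on simulation-based e-values studies the same normalized form (Dombowsky et al., 2026; Forré and Brenner, 2026; Cortinovis et al., 2026).

More is known for two samples without covariates. Turner et al. (2024) found product e-values that are GRO for fixed block sizes. Ramdas (2026) attained the resulting Jensen–Shannon rate universally with classifiers, and separated it from the rate for exchangeable pairs. Three further difficulties arise here. Each value of $Z$ may occur only once, calls can be allocated adaptively, and the natural least favourable law of $X$ depends on $Y$, which the null forbids.

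**Definition 2.1.** A *procedure* acts in steps, as a measurable function of its history and an independent random seed. At each step it does one of the following:

- it reads the next observation;
- it calls the sampler at any $z\in\mathbb R^d$ and receives a fresh draw from $K_z$;
- it halts and returns $E\ge0$.

We set $E=0$ if it never halts, and let $\tau$ and $C$ count its observations and calls. The procedure is *valid* if $\mathbb E[E]\le1$ for every kernel $K$ and every $P\in\mathcal P_K$. An *e-process* reports $E^{(n)}$ after $n$ observations and $C_n$ calls, and is valid when halted at any stopping time.

All the resampled e-values above are valid in this sense. So is the conditional randomization test, with $E=\mathbf 1\{\text{reject}\}/\alpha$.

## 3 Analysis under the alternative

Under the null, the real input and its dummies are i.i.d. given $W$. This is stronger than exchangeability, and we show that for continuous $Z$ it is all a valid procedure can exploit.

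For probability measures $\mu_1,\mu_0$ and $\nu>0$, define the weighted Jensen–Shannon divergence
$$J_\nu(\mu_1,\mu_0)=\mathrm{KL}(\mu_1\|M_\nu)+\nu\,\mathrm{KL}(\mu_0\|M_\nu),\qquad M_\nu=\frac{\mu_1+\nu\mu_0}{1+\nu},$$
and set $J_0=0$. When $(\mu_1,\mu_0)=(Q_w,K_z)$, we write $J_\nu(w)$ and $M_{\nu,w}$.

### 3.1 Contrastive e-value

Choose an *allocation* $\nu(w)\ge0$ and a classifier $h(x,w)\in[0,1]$. Given $W$, round $\nu=\nu(W)$ at random to $N\in\{\lfloor\nu\rfloor,\lceil\nu\rceil\}$ with mean $\nu$, and draw $N$ dummies from $K_Z$. Set
$$E^{h,\nu}=u(X,W)\prod_{j=1}^N\tilde u(\tilde X_j,W),\qquad u=(1+\nu)h,\quad\tilde u=\frac{1+\nu}{\nu}(1-h).\tag{2}$$
Where $\nu=0$, set $E^{h,\nu}=1$. For constant integer $\nu$, this is the construction of Turner et al. (2024), applied given $W$. Random rounding lets it use less than one dummy per observation.

**Lemma 3.1.** *The e-value (2) is valid, also conditionally on $W$. Let $h^\star(\cdot,w)=dQ_w/d(Q_w+\nu(w)K_z)$. If $\mathbb E\nu(W)<\infty$, then*
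$$\mathbb E_Q\log E^{h,\nu}=\mathbb E J_{\nu(W)}(W)-\mathbb E\int \mathrm{kl}(h^\star,h)\,d\big(Q_W+\nu(W)K_Z\big),$$
*where $\mathrm{kl}$ is the Bernoulli relative entropy and the integral is taken as zero where $\nu=0$.*

The last term is the excess cross-entropy of $h$ for telling real inputs from dummies, as in noise-contrastive estimation (Gutmann and Hyvärinen, 2010) and Ramdas (2026, Proposition 3.1). Any probabilistic classifier can therefore be used.

### 3.2 Optimal e-power

Let $\mathcal A$ be the set of atoms of $Z$ under $Q$. It is empty whenever one coordinate of $Z$ is continuous. Define
$$I_{\mathcal A}=\mathbb E\big[\mathbf 1_{Z\in\mathcal A}\,\mathrm{KL}(Q_W\|K_Z)\big],$$
$$\mathcal G_Q(B)=I_{\mathcal A}+\sup\Big\{\mathbb E\big[\mathbf 1_{Z\notin\mathcal A}\,J_{\nu(W)}(W)\big]:\ \nu\ge0,\ \mathbb E\big[\mathbf 1_{Z\notin\mathcal A}\,\nu(W)\big]\le B\Big\}.\tag{3}$$

**Theorem 3.2 (Optimal e-power).** *Let $B>0$, and let $Q$ be any distribution of $(X,Y,Z)$.*

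*(a) Every valid procedure with $0<\mathbb E_Q\tau<\infty$ and $\mathbb E_QC\le B\,\mathbb E_Q\tau$ satisfies*
$$\mathbb E_Q\log E\le\mathcal G_Q(B)\,\mathbb E_Q\tau .$$

*(b) Every e-process satisfies $\limsup_n n^{-1}\log E^{(n)}\le\mathcal G_Q(B)$, almost surely on the event $\{\limsup_n C_n/n\le B\}$.*

*(c) The e-process of Appendix A, which does not depend on $Q$, satisfies almost surely*
$$\limsup_n\frac{C_n}{n}\le B,\qquad\lim_n\frac{\log E^{(n)}}{n}=\mathcal G_Q(B).$$

The upper bounds apply even to procedures designed for $Q$. By (a), a level-$\alpha$ test with power one and this budget needs at least $\log(1/\alpha)/\mathcal G_Q(B)$ observations on average. When $0<\mathcal G_Q(B)<\infty$, the rejection time in (c) is almost surely equivalent to this quantity as $\alpha\to0$.

As $B\to\infty$, $\mathcal G_Q(B)$ increases to $I$. For finite $I$, the gap $I-\mathcal G_Q(B)$ is thus exactly the part of the null enlargement error that no valid procedure can remove. Atoms contribute nothing to it.

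**Remark.** Let $\kappa_\nu(w)=\mathrm{KL}(K_z\|M_{\nu,w})$, with $M_{0,w}=Q_w$. This is the marginal value of a call at $w$. An allocation that spends the whole budget is optimal if, for some $c\ge0$, it has $\kappa_{\nu(w)}(w)=c$ where $\nu(w)>0$ and $\kappa_0(w)\le c$ elsewhere.

### 3.3 Comparison with the exponential and antisymmetric e-values

Here $T$ may be any real statistic of $(X,W)$, such as the loss, the centred loss or $X$ itself. We write $\tilde T$ for the same statistic evaluated at a dummy.

**Proposition 3.3 (Strict improvement).** *Let $B\ge1$ be an integer. Let $\mathcal G^{\rm exch}(B)$ be the best e-power among e-values for the exchangeability of $(T,\tilde T_1,\dots,\tilde T_B)$ given $W$.*

*(i) If the laws of $T$ and $\tilde T$ given $W$ differ with positive probability, then some e-value (2), with $\nu\equiv B$ and $h=h(T,W)$, has e-power strictly above $\mathcal G^{\rm exch}(B)$.*

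*(ii) For the $0$–$1$ loss, there are alternatives with $\Delta\to0$ along which*
$$\mathcal G_Q(B)/I\to1,\qquad\mathcal G^{\rm exch}(B)/I\to0 .$$

Part (i) extends the two-sample comparison of Ramdas (2026, Theorem 6.1). It shows that both e-values in (1), computed from $B$ dummies, are beaten by a third that uses the same losses and dummies.

We next give a version of (1) with no remainder, no boundedness assumption and a finite budget. It uses only a classifier of the scalar $T$, whatever the value of $B$.

**Theorem 3.4 (Any-signal regime).** *Let $B,\Delta,\sigma_0,\sigma_1\in(0,\infty)$. With $\nu\equiv B$ and the best $h=h(T)$,*
$$\mathbb E_Q\log E^{h,B}\ \ge\ \Gamma_B:=\int_0^1\frac{\min\{s,B(1-s)\}\,\Delta^2}{(1-s)\sigma_1^2+s\sigma_0^2+s(1-s)\Delta^2}\,ds .$$
*No valid procedure guarantees more from these moments: for every $(\Delta,\sigma_0,\sigma_1)$, some bounded loss and some $Q$ with these moments have $\mathcal G_Q(B)=\Gamma_B$.*

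*If the statistic takes values in $[0,1]$, the same e-value also has e-power at least $\frac{2B}{B+1}(\sigma_0^2-\sigma_1^2)^2$.*

If $\sigma_0=\sigma_1$ and $\Delta\to0$, then $\Gamma_B\sim\frac B{B+1}\cdot\frac{\Delta^2}{2\sigma_0^2}$, which recovers (1) as $B\to\infty$. The two expressions in (1) differ at leading order only when the variances differ. If the variances stay apart as $\Delta\to0$, both expressions vanish, whereas the last bound does not. The moment inequality adapts an argument of Nishiyama and Sason (2020) for relative entropy.

## 4 Analysis under the null

We now return to coin-betting and let the sampler be estimated. Fix $P\in\mathcal P_K$. The kernel estimate $K_n$, the predictor $\hat m_n$ and the bet $\lambda_n$ are measurable with respect to the past $\mathcal F_{n-1}$. With $B\ge1$ dummies drawn from $K_n(\cdot\mid Z_n)$, put
$$D_n=\frac1B\sum_{j=1}^Bl(\hat m_n(\tilde X_{n,j},Z_n),Y_n)-l(\hat m_n(X_n,Z_n),Y_n),\qquad E^{(n)}=\prod_{i\le n}(1+\lambda_iD_i).$$
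We assume that the loss is bounded and $|\lambda_nD_n|\le1$.

Theorem 4.2 of Reyero-Lobo et al. (2026) treats a fixed $\lambda$. Given kernel errors $a_n$ and model errors $b_n$, holding outside events of probability $\delta_n$, it bounds the type-I error by
$$\sum_n\delta_n+\alpha\exp\Big(\lambda\sum_na_nb_n\Big).\tag{4}$$
For other statistics, He and Sutherland (2026) and Bortolato and Roma (2026) likewise accumulate a product of errors linearly. At an infinite horizon, (4) is vacuous even for $a_n=b_n=n^{-1/2}$. Waudby-Smith et al. (2023) allow nonparametric rates for a different test, with an asymptotic guarantee.

### 4.1 Double robustness

We control the bias of $D_n$ relative to its size:
$$\theta_n=\frac{|\mathbb E[D_n\mid\mathcal F_{n-1}]|}{\mathbb E[D_n^2\mid\mathcal F_{n-1}]^{1/2}},\qquad 0/0=0 .$$
Suppose that predictions lie in a compact interval and that $l$ is a *Bregman loss*, meaning
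$$l(t,y)-l(t',y)=\int_{t'}^t(s-y)\,d\psi(s)\tag{5}$$
for a continuous nondecreasing $\psi$ (Savage, 1971). Squared error and cross-entropy are examples.

Let $m_0(z)$ and $\sigma_Y^2(z)\in(0,\infty)$ be the conditional mean and variance of $Y$. Define the standardized error
$$e_n(x,z)=|\hat m_n(x,z)-m_0(z)|/\sigma_Y(z).$$
Norms below are under $P$, given $\mathcal F_{n-1}$. In (i) and (iii), we assume that $\rho_n=dK_n/dK$ exists.

**Proposition 4.1.** *We have $\theta_n\le2a_nb_n$ in each of the following cases.*

*(i) **Uniform convergence, $\chi^2$ error:** $\sup e_n\le b_n$ and $\|\rho_n-1\|_2\le a_n$.*

*(ii) **Uniform convergence, Hellinger error:** $B=1$, $\sup e_n\le b_n$ and $\mathbb E\int(\sqrt{dK_n}-\sqrt{dK})^2\le a_n^2$.*

*(iii) **$L_4$ convergence:** $\|e_n\|_4\le b_n$ and $\|\rho_n-1\|_4\le a_n$.*

The product $a_nb_n$ thus survives division by the size of $D_n$, although that size itself shrinks as the predictor stops using $X$.

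### 4.2 Type-I error inflation

**Theorem 4.2 (Coin-betting type-I error).**

*(a) For all predictable bets and all $0<V<\log(1/\alpha)$,*
$$P\Big(\sup_{n\ge1}E^{(n)}\ge\frac1\alpha\Big)\le P\Big(\sum_n\theta_n^2>V\Big)+\alpha\exp\Big(2\sqrt{V\log(1/\alpha)}-V\Big).$$
*Suppose a case of Proposition 4.1 holds at time $n$ with probability at least $1-\delta_n$, for deterministic $a_n,b_n$. Then the first term is at most $\sum_n\delta_n$ whenever $V\ge4\sum_na_n^2b_n^2$.*

*(b) Let $a_n,b_n\in(0,1]$ satisfy $\sum_na_n^2b_n^2=\infty$. There are a null distribution, a squared loss in $[0,1]$ and estimates obeying all the error bounds of Proposition 4.1 for which $E^{(n)}\to\infty$ almost surely. This holds for every fixed $\lambda\in(0,1]$, every mixture of these, and the prequential maximizer of past log-wealth over $[0,1]$.*

For example, take $a_n=b_n=(n_0+n)^{-\gamma}$, where $n_0$ is the pretraining size. Bound (4) is infinite for every $\gamma\le1/2$. For $\gamma>1/4$ and fixed $\alpha$, part (a) gives type-I error at most $\alpha(1+O(n_0^{1/2-2\gamma}))$. For $\gamma\le1/4$, part (b) shows that the error can equal one, even when $\lambda$ is learned.

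Our hypotheses differ from those behind (4), and some strengthening is necessary. Appendix B.7 shows that $L_2$ bounds on both errors would not suffice.

## 5 Discussion

Formula (3) is the exact value of a sampler for sequential conditional independence testing. For continuous $Z$, the remaining regret of (2) consists of an allocation error and a classification error. Our universal e-process removes both asymptotically by enumeration, and we have not studied efficient implementations.

The upper bound concerns procedures that are valid for every kernel, so structural knowledge of $K$ may allow more. The guarantee of Section 4 concerns coin-betting, and we do not claim it for the e-process of Theorem 3.2.

# Supplementary Materials

## A Algorithm

Enumerate as $\pi_1=(0,0),\pi_2,\dots$ all pairs $(f,\nu)$ in which $f(x,w)$ and $\nu(w)\ge0$ are finite rational combinations of indicators of dyadic cubes. Taking $h=e^f/(e^f+\nu)$ in (2) gives
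$$u=\frac{(1+\nu)e^f}{e^f+\nu},\qquad\tilde u=\frac{1+\nu}{e^f+\nu},\qquad|\log u|,\ |\log\tilde u|\le|f| .$$
Define the payoff $\phi_\pi=\log u(X,W)+\nu(W)\log\tilde u(\tilde X,W)$.

**Algorithm 1.** For epochs $j=1,2,\dots$:

1. Let $\mathcal A_j=\{Z_1,\dots,Z_{j-1}\}$. Let $\Pi_j$ contain those of $\pi_1,\dots,\pi_j$ with $|f|\le\log j$ and $\nu\le\log j$.
2. *Explore* for $j$ rounds: read an observation, draw one dummy and set $E_n=1$.
3. On these $j$ rounds, choose $\hat\pi_j\in\Pi_j$ to maximize the average of $\phi_\pi\mathbf 1_{Z\notin\mathcal A_j}$, subject to the average of $\nu\mathbf 1_{Z\notin\mathcal A_j}$ being at most $B$.
4. *Bet* for $j^2$ rounds: if $Z_n\notin\mathcal A_j$, compute $E_n$ from (2) with $\hat\pi_j$. Otherwise set $E_n=1$ and make no call.

Repeated values of $Z$ are handled without the sampler, by universal inference (Wasserman et al., 2020). Let $[\cdot]_k$ be nested finite quantizations of $\mathbb R$ that generate the Borel sets. Let $S_k(n)$ contain the rounds $i\le n$ that lie in epochs $j>k$ and have $Z_i\in\{Z_1,\dots,Z_k\}$. Put
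$$L_k^{(n)}=\frac{\prod_{i\in S_k(n)}\hat p_i([X_i]_k\mid[Y_i]_k,Z_i)}{\sup_p\prod_{i\in S_k(n)}p([X_i]_k\mid Z_i)},$$
where $\hat p_i$ is the add-one frequency estimate from $S_k(i-1)$ and $p$ ranges over conditional mass functions. Report
$$E^{(n)}=\Big(\prod_{i\le n}E_i\Big)\sum_{k\ge1}2^{-k}L_k^{(n)} .$$

## B Proofs

Densities between kernels are chosen jointly measurable. For every probability measure $R$ and $\nu>0$,
$$\mathrm{KL}(\mu_1\|R)+\nu\,\mathrm{KL}(\mu_0\|R)=J_\nu(\mu_1,\mu_0)+(1+\nu)\,\mathrm{KL}(M_\nu\|R).$$
So $J_\nu$ is the minimum of the left side over $R$. We record three consequences.

- $J_\nu$ is concave and nondecreasing in $\nu$. Since $M_\nu$ dominates both $\mu_1/(1+\nu)$ and $\nu\mu_0/(1+\nu)$, also $J_\nu\le\log(1+\nu)+1$.
- Taking $R=\mu_0$ and using lower semicontinuity gives $J_\nu\uparrow\mathrm{KL}(\mu_1\|\mu_0)$. Hence $\mathcal G_Q(B)\uparrow I$.
- Taking $R=M_\nu$ gives $J_{\nu'}\le J_\nu+(\nu'-\nu)\kappa_\nu$, which proves the remark in Section 3.2.

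### B.1 Contrastive e-value (Lemma 3.1)

Fix $w$ with $\nu>0$, and put $x=\int\tilde u\,dK_z-1\ge-1$. Since $u+\nu\tilde u=1+\nu$,
$$0\le\int u\,dK_z=1-\nu x\le e^{-\nu x}.$$
Moreover,
$$\mathbb E(1+x)^N=(1+x)^{\lfloor\nu\rfloor}\big(1+(\nu-\lfloor\nu\rfloor)x\big)\le e^{\nu x}.$$
Under the null, the conditional mean of (2) is the product of these two quantities, so it is at most one.

Under $Q$, the conditional e-power is $\int\log u\,dQ_w+\nu\int\log\tilde u\,dK_z$. At $h^\star$ this equals $J_\nu(w)$. Subtracting its value at $h$ leaves $\int\mathrm{kl}(h^\star,h)\,d(Q_w+\nu K_z)$. The positive part of $\log E^{h,\nu}$ has conditional mean at most $\log(1+\nu)+1$, so we may integrate over $W$. ∎

### B.2 Upper bounds (Theorem 3.2(a) and (b))

We may assume $I_{\mathcal A}<\infty$. Then $\mathcal G=\mathcal G_Q$ is finite, concave and nondecreasing, so it has a supergradient $c_0\ge0$ at $B$. Fix $\epsilon>0$, and put $c=c_0+\epsilon$ and $c'=c+\epsilon$.

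**Step 1 (a law against which every call is worth at most $c$).** Let $z\notin\mathcal A$. The map $s\mapsto\mathrm{KL}(K_z\|(1-s)Q_w+sK_z)$ is convex, nonnegative, finite on $(0,1]$ and zero at $1$. Hence $\kappa_\nu(w)$ is continuous and nonincreasing in $\nu>0$. Also $\kappa_\nu\le\log(1+1/\nu)\le1/\nu$. Therefore
$$\nu(w)=\min\{\nu\ge\epsilon:\ \kappa_\nu(w)\le c\}$$
is bounded and measurable, and either $\nu(w)=\epsilon$ or $\kappa_{\nu(w)}(w)=c$. In both cases, $R_w=M_{\nu(w),w}$ satisfies
$$\mathrm{KL}(Q_w\|R_w)\le J_{\nu(w)}(w)-c\,\nu(w)+c\epsilon .$$

For $z\in\mathcal A$, put $R_w=K_z$. There $Q_w\ll R_w$ for almost every $w$, because $I_{\mathcal A}<\infty$.

Let $u=dQ_w/dR_w$, $\tilde u=dK_z/dR_w$ and $B'=\mathbb E[\mathbf 1_{Z\notin\mathcal A}\nu(W)]$. Then $\log u(X,W)$ is $Q$-integrable, and
$$\mathbb E_Q\log u+c'B\le\mathcal G(B')-c_0B'+c\epsilon+c'B\le\mathcal G(B)+\epsilon(c+2B).\tag{6}$$

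For every $w$, we have $\tilde u\le1+1/\epsilon$ and $\int\log\tilde u\,dK_z\le c$. Put
$$\Lambda=\sup_{0<x\le1+1/\epsilon}x\max(1,x)\log^2x,\qquad s=\min(1,2\epsilon/\Lambda).$$
Apply $e^{sx}\le1+sx+\frac12s^2x^2\max(1,e^x)$ at $x=\log\tilde u$, and use $dK_z=\tilde u\,dR_w$ in the last term. This gives
$$\int\tilde u^{\,s}\,dK_z\le1+sc+\tfrac12s^2\Lambda\le e^{sc'}\qquad\text{for every }w.\tag{7}$$

**Step 2 (hiding $Y$ inside $Z$).** The law $R_w$ depends on $y$, so it does not yet define a null. We use the hiding idea of Shah and Peters (2020).

Partition $\mathbb R^d$ into dyadic cubes of side $2^{-r}$. Attach independent uniform variables on $(0,1)$ to the cubes, and call this collection $\omega$. Let $y_\omega(z)$ be the quantile of $Q_{Y\mid Z=z}$ at the level attached to the cube of $z$.

Define $Q^\omega$ as follows. Draw $Z\sim Q_Z$. Set $Y=y_\omega(Z)$ if $Z\notin\mathcal A$, and draw $Y\sim Q_{Y\mid Z}$ otherwise. Finally draw $X\sim Q_W$. Define $P^\omega$ in the same way, but with $X\sim R_W$. For each fixed $\omega$,
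$$P^\omega\in\mathcal P_{K^\omega}\quad\text{with}\quad K^\omega_z=R_{(y_\omega(z),z)},\qquad\frac{dQ^\omega}{dP^\omega}=u .$$

**Step 3 (change of measure).** Fix a valid procedure. Let $\mathbb Q^\omega$ be the law of its run with data from $Q^\omega$ and sampler $K$. Let $\mathbb P^\omega$ be the law with data from $P^\omega$ and sampler $K^\omega$.

Over finitely many steps, the likelihood ratio of these laws is $U\tilde U$. Here $U$ is the product of $u(X_i,W_i)$ over the observations read. The factor $\tilde U$ is the product of $\tilde u(\tilde X,(y_\omega(z),z))$ over the calls, where $z$ is the query and $\tilde X$ its answer.

Let $H_k$ be the event of halting within $k$ steps. Validity under $\mathbb P^\omega$ gives
$$\mathbb E_{\mathbb Q^\omega}\big[\mathbf 1_{H_k}E/(U\tilde U)\big]\le1 .$$
By (7), $\tilde U^se^{-sc'C}$ is a $\mathbb Q^\omega$-supermartingale along the steps, whatever the queries. Hence
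$$\mathbb E_{\mathbb Q^\omega}\big[\mathbf 1_{H_k}\tilde U^se^{-sc'C}\big]\le1 .$$
Put $t=s/(1+s)$, so that $s(1-t)=t$. Hölder's inequality with weights $t$ and $1-t$ cancels $\tilde U$:
$$\mathbb E_{\mathbb Q^\omega}\big[\mathbf 1_{H_k}(Ee^{-c'C}/U)^t\big]\le1.\tag{8}$$

**Step 4 (removing $\omega$).** Given the first $k$ observations of the stream, the conditional mean of the integrand in (8) does not depend on $\omega$.

Let $G_r$ be the event that those of $Z_1,\dots,Z_k$ outside $\mathcal A$ lie in distinct cubes. On $G_r$ their quantile levels are independent uniforms, so the mixture $\int(Q^\omega)^{\otimes k}d\omega$ coincides there with $Q^{\otimes k}$. Averaging (8) over $\omega$ gives
$$\mathbb E_Q\big[\mathbf 1_{G_r}\mathbf 1_{H_k}(Ee^{-c'C}/U)^t\big]\le1 .$$
Values of $Z$ outside $\mathcal A$ are almost surely distinct, so $\mathbf 1_{G_r}\uparrow1$. Let $r\to\infty$ and then $k\to\infty$. By monotone convergence,
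$$\mathbb E_Q\big[\mathbf 1\{\text{halt}\}\,(Ee^{-c'C}/U)^t\big]\le1.\tag{9}$$
The exponent $t>0$ does not depend on the procedure.

**Step 5 (conclusion).** In (a), the procedure halts almost surely, and $\{\tau\ge i\}$ is independent of the $i$th observation. Jensen's inequality in (9) and Wald's identity give
$$\mathbb E_Q\log E\le\mathbb E_Q\log U+c'\,\mathbb E_QC\le(\mathbb E_Q\log u+c'B)\,\mathbb E_Q\tau .$$

In (b), apply (9) to the e-process halted at time $n$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for all large $n$,
$$\log E^{(n)}\le\sum_{i\le n}\log u(X_i,W_i)+c'C_n+\frac{2\log n}t .$$
The strong law then bounds the limit superior by $\mathbb E_Q\log u+c'B$ on the stated event.

In both cases, apply (6) and let $\epsilon\to0$ along a sequence. ∎

### B.3 Attaining the bound (Theorem 3.2(c))

**Validity.** Fix a null. Replacing the supremum in $L_k^{(n)}$ by the true conditional probabilities gives a process $\bar L_k^{(n)}\ge L_k^{(n)}$.

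Given the past and $W_n$, at most one of $\bar L_k$ and $\prod_i E_i$ changes in round $n$, because $\{Z_1,\dots,Z_k\}\subseteq\mathcal A_j$ for $j>k$. The changing factor has conditional mean at most one: it is either a likelihood ratio or the e-value of Lemma 3.1. So $E^{(n)}$ is dominated by a nonnegative supermartingale starting at one, and is an e-process.

**The enumeration is rich enough.** Let $\mathcal G_0$ be the supremum in (3). We claim that
$$\sup\big\{\mathbb E[\phi_\pi\mathbf 1_{Z\notin\mathcal A}]:\ \pi\in\{\pi_1,\pi_2,\dots\},\ \mathbb E[\nu\mathbf 1_{Z\notin\mathcal A}]<B\big\}\ge\mathcal G_0.\tag{10}$$

First replace a feasible $\nu$ by $(1-1/L)\min(\nu,L)$. This allocation is bounded and strictly feasible. By concavity and monotone convergence, its value tends to that of $\nu$ as $L\to\infty$.

Next, let $q,k$ be densities of $Q_w,K_z$. As a function of $f$, the integrand $q\log u+\nu k\log\tilde u$ is concave, vanishes at $0$ and is maximal at $\log(q/k)\in[-\infty,\infty]$. Clipping this maximizer to growing intervals $[-L',L']$ gives nonnegative integrands that increase to the maximum. So bounded $f$ suffice.

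Finally, a bounded measurable pair $(f,\nu)$ is a limit of uniformly bounded enumerated pairs, in probability under the laws of $(X,W)$ and $(\tilde X,W)$. Bounded convergence gives (10).

**Growth off the atoms.** Given the past at the start of epoch $j$, let $\Phi_j(\pi)$ and $\Psi_j(\pi)$ be the means of $\phi_\pi\mathbf 1_{Z\notin\mathcal A_j}$ and $\nu\mathbf 1_{Z\notin\mathcal A_j}$. On $\Pi_j$, these variables are $O(\log^2j)$.

By Hoeffding's inequality, a union bound and the Borel–Cantelli lemma, all averages in step 3 of Algorithm 1 are eventually within $j^{-1/4}$ of their means. Every atom is eventually observed, so $Q_Z(\mathcal A_j\triangle\mathcal A)\to0$. Each pair admitted in (10) is therefore eventually feasible, and almost surely
$$\liminf_j\Phi_j(\hat\pi_j)\ge\mathcal G_0,\qquad\limsup_j\Psi_j(\hat\pi_j)\le B .$$

In a betting round, $\log E_n$ and the number of calls have conditional means $\Phi_j(\hat\pi_j)$ and $\Psi_j(\hat\pi_j)$. Both variables are $O(\log^2n)$, and exploration rounds have density zero. The martingale strong law gives
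$$\liminf_n\frac1n\sum_{i\le n}\log E_i\ge\mathcal G_0,\qquad\limsup_n\frac{C_n}n\le B .$$

**Growth on the atoms.** For fixed $k$, the add-one log-likelihood is within $O(\log n)$ of the maximized log-likelihood. By the strong law,
$$\frac1n\log L_k^{(n)}\to\sum_{z\in\{Z_1,\dots,Z_k\}}Q(Z=z)\,I([X]_k;[Y]_k\mid Z=z).$$
Mutual information is the limit of its values along nested generating partitions, so the right side increases almost surely to $I_{\mathcal A}$. Thus $\liminf_nn^{-1}\log E^{(n)}\ge I_{\mathcal A}+\mathcal G_0=\mathcal G_Q(B)$. Part (b) gives equality. ∎

### B.4 Strict improvement (Proposition 3.3)

**(i)** Fix $w$, and let $\mu_1,\mu_0$ be the conditional laws of $T,\tilde T$. Put $\mu=\mu_1\otimes\mu_0^{\otimes B}$, and let $\bar\mu$ be its average over permutations of the coordinates.

An exchangeability e-value has mean at most one under $\bar\mu$. Its conditional e-power is therefore at most $\mathrm{KL}(\mu\|\bar\mu)$. Since $d\bar\mu/dM_B^{\otimes(B+1)}$ is symmetric,
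$$J_B(\mu_1,\mu_0)=\mathrm{KL}\big(\mu\|M_B^{\otimes(B+1)}\big)=\mathrm{KL}(\mu\|\bar\mu)+\mathrm{KL}\big(\bar\mu\|M_B^{\otimes(B+1)}\big).$$

Suppose $\mu_1(S)-\mu_0(S)=\delta\ne0$ for some set $S$. Under $\bar\mu$, the indicators of $S$ in two coordinates have covariance $-\delta^2/(B+1)^2$. So $\bar\mu$ is not a product measure, and the last term is positive. The calculation of Lemma 3.1, applied to $T$, shows that (2) attains the left side. Integrating over $W$ proves (i).

**(ii)** Let $X=Y\sim\mathrm{Ber}(\epsilon)$ be independent of a continuous $Z$, and let $m(x,z)=x$. Then $\Delta=2\epsilon(1-\epsilon)$ and $I\sim\epsilon\log(1/\epsilon)$.

An exchangeability e-value is at most $B+1$. Given $Y=0$, its e-power is also at most $\mathrm{KL}(Q_w\|K_z)=-\log(1-\epsilon)$. Hence
$$\mathcal G^{\rm exch}(B)\le\epsilon\log(B+1)+\epsilon=o(I).$$
The allocation $\nu=(B/\epsilon)\mathbf 1_{Y=1}$ is feasible. Keeping only the first term of $J_\nu$ gives
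$$I\ge\mathcal G_Q(B)\ge\epsilon\log\frac{1+B/\epsilon}{1+B}\sim I.\qquad∎$$

### B.5 E-power at any signal strength (Theorem 3.4)

Let $\mu_1,\mu_0$ now be the marginal laws of $T,\tilde T$, with densities $p_1,p_0$. As in Lemma 3.1, the best $h(T)$ has e-power $J_B(\mu_1,\mu_0)$.

Put $g_s=(1-s)p_1+sp_0$ and $\chi(s)=g_s\log g_s$. The integrand of $J_B$ is
$$\chi(0)+B\chi(1)-(1+B)\chi\Big(\frac B{1+B}\Big)=\int_0^1\min\{s,B(1-s)\}\,\chi''(s)\,ds,$$
by integration by parts. Here $\chi''(s)=(p_1-p_0)^2/g_s$.

Under $g_s$, the statistic has some mean $\bar t_s$ and variance
$$v(s)=(1-s)\sigma_1^2+s\sigma_0^2+s(1-s)\Delta^2 .$$
By the Cauchy–Schwarz inequality,
$$\Delta^2=\Big(\int(t-\bar t_s)(p_0-p_1)\Big)^2\le v(s)\int\frac{(p_1-p_0)^2}{g_s}.$$
Tonelli's theorem gives $J_B\ge\Gamma_B$. Equality holds when both laws are supported on the same two points.

For sharpness, write $v(s)=\Delta^2(s-s_-)(s_+-s)$ with $s_-<0<1<s_+$, and set
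$$\ell=\Delta(s_+-s_-),\qquad q=\frac{-s_-}{s_+-s_-},\qquad p=\frac{1-s_-}{s_+-s_-}.$$
Take independent $X,Z,\xi$, where $X$ and $Z$ are uniform on $[0,1)$, and $\xi$ has density $q/p$ on $[0,p)$ and $(1-q)/(1-p)$ on $[p,1)$. Let
$$Y=(X+\xi)\bmod1,\qquad m(x,z)=x,\qquad l(t,y)=\ell\,\mathbf 1\{(y-t)\bmod1<p\}.$$
Given any $w$, we have $T\sim\ell\,\mathrm{Ber}(q)$ and $\tilde T\sim\ell\,\mathrm{Ber}(p)$. These laws have the prescribed moments. The ratio $dQ_w/dK_z$ is a function of $T$, so $J_\nu(w)=J_\nu(\mathrm{Ber}(q),\mathrm{Ber}(p))$ for every $w$. By concavity the constant allocation is optimal, and $\mathcal G_Q(B)=\Gamma_B$.

Finally, Pinsker's inequality applied to both terms of $J_B$ gives $J_B\ge\frac{2B}{B+1}\mathrm d_{\rm TV}(\mu_1,\mu_0)^2$. For a statistic in $[0,1]$,
$$\sigma_0^2-\sigma_1^2\le\int(t-\mathbb ET)^2\,d(\mu_0-\mu_1)\le\mathrm d_{\rm TV}(\mu_1,\mu_0),$$
and the same holds with the two laws exchanged. ∎

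### B.6 Double robustness (Proposition 4.1)

Condition on $\mathcal F_{n-1}$ and drop $n$. Fix $z$ and a reference prediction $t_0$. Put
$$\beta(x)=\int_{t_0}^{\hat m(x,z)}(s-m_0(z))\,d\psi(s),\qquad\zeta(x)=\sigma_Y(z)\big(\psi(\hat m(x,z))-\psi(t_0)\big).$$
By (5),
$$l(\hat m(x,z),Y)=l(t_0,Y)+\beta(x)-\frac{Y-m_0(z)}{\sigma_Y(z)}\,\zeta(x).$$
Under the null, $Y$, $X$ and the dummies are independent given $Z$. Therefore
$$\mathbb E[D\mid Z]=\int\beta\,d(K_n-K),$$
$$\mathbb E[D^2\mid Z]\ge\mathbb E\Big[\Big(\zeta(X)-\frac1B\sum_j\zeta(\tilde X_j)\Big)^2\,\Big|\,Z\Big]\ge\mathbb V(\zeta(X)\mid Z).\tag{11}$$
Since $\psi$ is nondecreasing,
$$|\beta(x)-\beta(x')|\le\max\{e(x,z),e(x',z)\}\,|\zeta(x)-\zeta(x')|.\tag{12}$$

**(i) and (iii).** Let $X'$ be a conditionally independent copy of $X$ given $Z$, and let primes denote evaluation at $X'$. Then $\mathbb ED=\frac12\mathbb E[(\rho-\rho')(\beta-\beta')]$. By (11), $\frac12\mathbb E(\zeta-\zeta')^2\le\mathbb ED^2$. So (12) and the Cauchy–Schwarz inequality give
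$$\theta^2\le\tfrac12\mathbb E\big[(\rho-\rho')^2\max(e,e')^2\big].$$
In (i), this is at most $a^2b^2$. In (iii), it is at most $\frac12(2a)^2\sqrt2\,b^2\le4a^2b^2$.

**(ii).** Given $z$, let $g(x,x')$ be the density of $(X,\tilde X)$, and put $g^\top(x,x')=g(x',x)$. Let $H^2=\int(\sqrt{dK_n}-\sqrt{dK})^2$. Then
$$\mathbb E[D\mid z]=\tfrac12\iint(\beta'-\beta)(g-g^\top),\qquad\iint\big(\sqrt g-\sqrt{g^\top}\big)^2=2-2\Big(1-\frac{H^2}2\Big)^2\le2H^2 .$$
Factor $g-g^\top$ as a difference of squares and use $(\sqrt g+\sqrt{g^\top})^2\le2(g+g^\top)$. The Cauchy–Schwarz inequality, (12) and the first inequality in (11) give
$$|\mathbb E[D\mid z]|\le\sqrt2\,Hb\,\mathbb E[D^2\mid z]^{1/2}.$$
A further Cauchy–Schwarz step over $Z$ yields $\theta\le\sqrt2\,ab$. ∎

### B.7 Coin-betting type-I error (Theorem 4.2)

**(a)** We take a fractional power of the wealth, a standard device under misspecification (see Grünwald and Mehta, 2020). For $p\in(0,1)$ and $|x|\le1$, Taylor's formula gives
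$$1+px-(1+x)^p=p(1-p)x^2\int_0^1(1-s)(1+sx)^{p-2}ds\ge\frac{p(1-p)}4x^2,$$
because $\int_0^1(1-s)(1+s)^{-2}ds=1-\log2>1/4$.

Put $v_n=|\lambda_n|\,\mathbb E[D_n^2\mid\mathcal F_{n-1}]^{1/2}$. Maximizing over $v_n$ in the second step below,
$$\mathbb E[(1+\lambda_nD_n)^p\mid\mathcal F_{n-1}]\le1+p\theta_nv_n-\frac{p(1-p)}4v_n^2\le1+\frac p{1-p}\theta_n^2 .$$
So $(E^{(n)})^p\exp\big(-\frac p{1-p}\sum_{i\le n}\theta_i^2\big)$ is a nonnegative supermartingale. By Ville's inequality,
$$P\Big(\sup_nE^{(n)}\ge\frac1\alpha,\ \sum_n\theta_n^2\le V\Big)\le\alpha^pe^{pV/(1-p)}.$$
Choose $p=1-\sqrt{V/\log(1/\alpha)}$. The last assertion of (a) follows from Proposition 4.1 and a union bound.

**(b)** Let $X,Y$ be uniform signs and $Z$ uniform on $[0,1]$, all independent. Let $l(t,y)=(t-y)^2/4$, with predictions in $[-1,1]$. Put
$$\gamma_n=\frac{a_nb_n}8,\qquad\rho_n(x)=1-a_nx,\qquad\hat m_n(x,z)=\gamma_nx-\frac{b_n}2 .$$
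Then $|\rho_n-1|=a_n$, $|\sqrt{\rho_n}-1|\le a_n$ and $e_n\le b_n$, so all the error bounds hold.

With $\bar X_n$ the average of the dummies, $D_n=\frac{\gamma_n}2(Y_n+b_n/2)(X_n-\bar X_n)$. These variables are independent, and
$$\mathbb ED_n=2\gamma_n^2,\qquad\mathbb ED_n^2\le\tfrac58\gamma_n^2,\qquad|D_n|\le\tfrac32\gamma_n\le\tfrac3{16}.$$
Thus $\xi_n=D_n-2D_n^2$ satisfies $\mathbb E\xi_n\ge\frac34\gamma_n^2$ and $|\xi_n|\le3\gamma_n$.

Let $s_n=\sum_{i\le n}\gamma_i^2$. Then $s_n\to\infty$ and $\sum_n\gamma_n^2/s_n^2<\infty$, so Kolmogorov's strong law gives $\sum_{i\le n}\xi_i\to\infty$ almost surely. For every $\lambda\in[0,1]$,
$$\frac{\partial}{\partial\lambda}\sum_{i\le n}\log(1+\lambda D_i)=\sum_{i\le n}\Big(D_i-\frac{\lambda D_i^2}{1+\lambda D_i}\Big)\ge\sum_{i\le n}\xi_i .$$
Hence the wealth diverges simultaneously for all fixed $\lambda\in(0,1]$, and by Fatou's lemma for every mixture. The derivative is eventually positive on all of $[0,1]$, so the prequential maximizer eventually equals $1$. All earlier factors are positive, so its wealth diverges too. ∎

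**Why $L_2$ bounds do not suffice.** Use this construction with $a_n=b_n=1$ on $\{Z\le1/n\}$, and use the true kernel and $\hat m_n=0$ elsewhere. Both $L_2$ errors are at most $n^{-1/2}$, so their squared product is summable. Yet $Z_n\le1/n$ occurs infinitely often. The argument above, applied along those rounds, again gives $E^{(n)}\to\infty$ almost surely.
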